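# The order of accuracy of pathwise duality in smooth ergodic control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pathwise duality turns an approximate value function into an upper bound for a stochastic control problem. We determine how fast this bound becomes tight over long horizons. The setting is discrete-time average-reward control on a cube or torus, with smooth rewards, smooth positive transition densities and a non-degenerate interior optimal control. An error δ in the value function, measured in $C^2$, costs the greedy policy $O(\delta^2)$. The worst-case error of the dual bound depends on how the process is simulated. For a smooth Markov simulator whose optimally controlled flow synchronises and meets two non-degeneracy conditions, it is $\delta^{1+\min(\kappa,2)/2+o(1)}$, where κ is the point at which the moment Lyapunov function changes sign. Rejection sampling always gives $O(\delta^{3/2})$, and for some problems no Markov simulator does better. However, every problem in the class has an exact non-Markov simulator with error $O(\delta^2)$. For small δ, its pathwise problem reduces to a strongly concave maximisation whose condition number is bounded uniformly in the horizon.

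**Keywords:** Pathwise optimisation, information relaxation, duality gap, moment Lyapunov exponent, coupling, transport of measure.

**AMS Subject Classifications:** 93E20, 90C40, 90C46, 37H15, 65C05.

## 1 Introduction

This paper is about what foresight is worth once it has been charged at almost the right price. Rogers [20] showed that a stochastic control problem can be bounded above by drawing the noise in advance, subtracting a martingale built from a function $h$, and optimising along each sample. The bound is exact when $h$ is the value function $V$. In applications $h$ differs from $V$ by some amount δ, and the usefulness of the method depends on how much of δ survives in the bound.

There are two benchmarks. The largest Bellman residual of $h$ gives an upper bound with error $O(\delta)$ per step, with no simulation at all. In a smooth non-degenerate problem, the policy that is greedy for $h$ gives a lower bound with error $O(\delta^2)$ per step. A dual bound must be of second order if it is to certify the true quality of that policy.

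The pathwise approach goes back to Davis & Burstein [9], and was developed in general form by Rogers [20] and by Brown, Smith & Sun [7]. Continuous-time versions appear in [11], [2] and [15]. Desai, Farias & Moallemi [10] and Brown & Haugh [5] treat infinite horizons, and show that the pathwise bound is at least as good as the bound supplied by a supersolution. The paper [5] also shows that equivalent formulations of a problem can give different bounds. Error analyses of regression schemes are given in [4] and [8]. The general estimates known to us are linear in the approximation error. The pathwise optimisation itself is a recognised obstacle [20], [15]; Brown & Smith [6] keep it tractable when the original problem is convex.

So we ask: *over a long horizon, is the pathwise bound of first or second order, and can its deterministic problem be made well behaved?* We answer this for discrete-time average-reward problems on a cube or torus, with smooth data, positive transition densities and a non-degenerate interior optimum. The answer depends on the *realisation*, meaning the way paths are generated from random seeds.

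- For a smooth Markov realisation, under non-degeneracy and synchronisation hypotheses, the worst-case order is $1+\frac12\min(\kappa,2)$. Here κ is the point at which the moment Lyapunov function of the optimally controlled flow changes sign (Theorem 1). Every order between 1 and 2 occurs.
- The largest order that Markov realisations can guarantee throughout the class is $3/2$ (Theorem 2).
- A realisation which draws a whole path and then deforms it achieves $O(\delta^2)$ for every problem in the class. For $h$ near $V$ in $C^2$, its pathwise problem reduces to a uniformly well-conditioned concave one (Theorem 3).

Several ideas come from elsewhere. Moment Lyapunov functions, and the power laws attached to their zeros, are studied by Kesten [14], Arnold [1] and Baxendale & Stroock [3]. Deducing synchronisation from local stability and occasional global contraction is familiar from [13]. Steering a chaotic orbit with tiny controls is the theme of [21]. The damage chaos does to pathwise derivatives is described in [19], and shadowing methods [22] use the future of an orbit to repair such derivatives. Theorem 2 uses the rejection coupler of Murdoch & Green [18]. Theorem 3 combines Moser's transport [17] with Dobrushin's contraction of oscillations [12], somewhat in the spirit of Lüscher [16]. As far as we know, the three theorems are new.

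## 2 The problem and the order of its bound.

The state space $\mathcal X$ is $[0,1]^d$ or $(\mathbb R/\mathbb Z)^d$, with distance written $|x-y|$. The action set $A$ is a compact convex subset of a Euclidean space. Two assumptions hold throughout the paper. The first is:

**(A1)** The reward $f(x,a)$ and the transition density $p(x,y;a)$ are $C^\infty$, and $0<p_-\le p\le p_+$.

Write $Pg(x,a)=\int p(x,y;a)g(y)\,dy$. Since $p\ge p_-$, the Bellman operator contracts oscillations. Hence there are a constant γ, the optimal average reward, and a continuous function $V$ with
$$\gamma+V(x)=\max_a\{f(x,a)+PV(x,a)\}.\tag{1}$$

**(A2)** For each $x$ the maximiser $a^*(x)$ in (1) is unique and interior to $A$, and the Hessian in $a$ is negative definite there.

The function $PV$ is smooth, so $a^*$ and $V$ are smooth. The regret $r=\gamma+V-f-PV$ satisfies
$$c_1|a-a^*(x)|^2\le r(x,a)\le c_2|a-a^*(x)|^2\tag{2}$$
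for some $c_1,c_2>0$. Below, $c$ and $C$ are positive constants which may change from line to line. They never depend on the horizon $T$ or on δ.

A *realisation* is a jointly measurable family of states $X_t=X_t(\omega;a_0,\dots,a_{t-1})$, $t\le T$, with $X_0=x_0$. We require that every policy $a_t=\pi_t(X_0,\dots,X_t)$ produces a path with the correct controlled law. The realisation is *Markov* if
$$X_{t+1}=\xi(X_t,a_t,\varepsilon_{t+1}),$$
where the seeds $\varepsilon_t$ are independent and identically distributed, and $\xi(x,a,\varepsilon)$ has density $p(x,\cdot\,;a)$. This is the time-homogeneous case of the strong form in [20]. Probability spaces are completed, so that pathwise suprema are measurable.

For a trial function $h$, the pathwise problem is
$$Y_T(h)=\sup_{\mathbf a\in A^T}\ \sum_{t<T}\{f(X_t,a_t)+Ph(X_t,a_t)-h(X_t)\}.\tag{3}$$
Apart from the constant $h(x_0)$, this is the supremum in [20, Theorem 3] with terminal reward $h$. Put $h=V+e$, and define the *gap*
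$$\Gamma(e)=\limsup_{T\to\infty}T^{-1}EY_T(V+e)-\gamma .$$
The summand in (3) equals $\gamma-r+Pe-e$. Therefore
$$\Gamma(e)=\limsup_{T\to\infty}\frac1T\,E\sup_{\mathbf a}\sum_{t<T}\{m_{t+1}-r(X_t,a_t)\},\qquad m_{t+1}=Pe(X_t,a_t)-e(X_{t+1}).\tag{4}$$
We call the sum in (4) the *score*. Along the optimally controlled path $X^*$ it is a martingale with mean zero. It follows that $0\le\Gamma(e)\le2\|e\|_\infty$. Let
$$G(\delta)=\sup\{\Gamma(e):\|e\|_{C^2}\le\delta\}.$$
The *order* of the realisation is $\lim_{\delta\downarrow0}\log G(\delta)/\log\delta$, when this limit exists.

For comparison, let $a_h(x)$ maximise $f+Ph$. When $e$ is small, the implicit function theorem gives
$$\|a_h-a^*\|_{C^2}\le C\|e\|_\infty .\tag{5}$$
By (2), this greedy policy loses only $O(\|e\|_\infty^2)$ per step.

For a Markov realisation, let $\Phi_n(x)$ be the state reached from $x$ after $n$ steps of the policy $a^*$. Thus $\Phi_n$ is a composition of $n$ independent random maps.

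**Theorem 1** *Consider a Markov realisation which is $C^2$ in $(x,a)$, with first and second derivatives bounded uniformly in the seed. Assume the following.*

**(H1)** *For each $\alpha>0$, the quantity $n^{-1}\log E|D\Phi_n(x)v|^\alpha$ converges to a finite limit $\Lambda(\alpha)$, uniformly in $x$ and unit vectors $v$. For some $\kappa\in[0,\infty]$, Λ is negative on $(0,\kappa)$ and positive on $(\kappa,\infty)$.*

**(H2)** *For each $x$, $\partial_a\xi(x,a^*(x),\varepsilon)\ne0$ with positive probability.*

**(H3)** *If $\kappa>0$, then for each $\eta>0$ there is an $n$ with $P(\operatorname{diam}\Phi_n(\mathcal X)\le\eta)>0$.*

*Then, as $\delta\downarrow0$,*
$$G(\delta)=\delta^{\,1+\frac12\min(\kappa,2)+o(1)}.\tag{6}$$

REMARKS. (i) The exponent has a simple explanation. A change of size $\sqrt\delta$ in one action costs about δ. With probability about $\delta^{\kappa/2}$ the flow magnifies it to size one, and the score then changes by about δ. A controller with foresight makes the change only when it will pay.

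(ii) The function Λ is convex with $\Lambda(0+)\le0$, so the sign condition in (H1) fails only if Λ vanishes on an interval. The uniform limit exists if $D\Phi_1$ has a uniformly bounded inverse and, after some fixed number of steps, the law of the position and tangent line dominates a fixed multiple of the uniform law from every start. Indeed, the supremum and infimum of $E|D\Phi_n(x)v|^\alpha$ are then both comparable to $\int E\|D\Phi_n(y)\|^\alpha dy$, and the supremum is submultiplicative. When $d=1$, the domination follows from (A1).

(iii) The worst case is also the typical one. Since Γ is convex and non-negative, the directions $e$ with $\Gamma(\pm\delta e)=O(\delta^{\sigma})$ form a linear space. The proof shows that this is a proper subspace of $C^\infty$ whenever σ exceeds the exponent in (6).

(iv) On the circle, with $A=[-1,1]$ and $K>0$, let
$$X_{t+1}=\frac K{2\pi}\sin2\pi(X_t+\Theta_{t+1})+a_t+W_{t+1}.$$
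Here Θ is uniform, and $W$ is independent of it with a smooth positive density. Take $f=V-PV-a^2$ for any smooth $V$, so that $a^*=0$. Then
$$\Lambda(\alpha)=\alpha\log K+\log\int_0^1|\cos2\pi s|^\alpha ds.$$
An arc of angular half-width ϑ centred at a critical point is mapped to one of half-width $K(1-\cos\vartheta)/2$. For $K<2$ this is less than ϑ, and iteration gives (H3). The order is therefore 2 for $K\le\sqrt2$. It falls continuously through $3/2$ at $K=\pi/2$, and equals 1 for $K\ge2$. If $W$ is uniform, the control problem itself does not depend on $K$.

The proof rests on an upper and a lower estimate. For the first, put
$$L_n(x)=\sup_{y\ne x}\frac{|\Phi_n(y)-\Phi_n(x)|}{|y-x|}.$$

**Proposition 1** *Let ξ be Lipschitz in $(x,a)$, uniformly in the seed. Suppose that $\ell\equiv\sup_xEL_n(x)^\alpha<1$ for some $n$ and some $\alpha\in(0,2]$. Then $G(\delta)\le C\delta^{1+\alpha/2}$.*

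PROOF. Fix the seeds and an action sequence, and put $u_t=a_t-a^*(X_t)$. Cut time into blocks of length $n$. For block $k$, define
$$w_k^2=\sum_{kn\le t<(k+1)n}|u_t|^2,\qquad D_k=|X_{kn}-X^*_{kn}|.$$
Let $L^{(k)}$ be $L_n(X^*_{kn})$, computed with the seeds of that block. Then $D_0=0$ and
$$D_{k+1}\le L^{(k)}D_k+Cw_k.$$
Write $\Pi_{j,i}=L^{(j+1)}\cdots L^{(j+i)}$, with $\Pi_{j,0}=1$. These products do not depend on the actions, and successive conditioning gives $E\Pi_{j,i}^\alpha\le\ell^i$. Since $D_k$ is bounded,
$$D_k\le C\sum_{j<k}\min(1,w_j\Pi_{j,k-1-j}).$$

In block $k$, the score of $X$ exceeds that of $X^*$ by at most $C\delta(D_k+w_k)-c_1w_k^2$. Also $w_k$ is bounded, because $A$ is compact. Let $\theta_i=1/((i+1)(i+2))$, so that $\sum_{i\ge0}\theta_i=1$. The total excess is then at most
$$\sum_j\sum_{i\ge0}\big\{C\delta\min(1,w_j\Pi_{j,i})-c_1\theta_iw_j^2\big\}.$$
Whatever the value of $w_j$, the term in braces is at most
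$$C\min\big(\delta,\ \delta^2\Pi_{j,i}^2/\theta_i\big)\le C\delta^{1+\alpha/2}\,\Pi_{j,i}^\alpha\,\theta_i^{-\alpha/2}.$$
This bound is free of the actions. Take expectations and use $\sum_i\ell^i\theta_i^{-\alpha/2}<\infty$. ∎

For lower bounds, run two paths from $x$ with the same seeds. One follows $a^*$. The other uses $a^*(x)+u(x)$ at the first step and follows $a^*$ afterwards. Let $\Delta_n$ be the sum $m_1+\dots+m_n$ along the second path, minus the same sum along the first. It is a martingale with mean zero.

**Lemma 1** *Consider any Markov realisation and any admissible measurable perturbation $u(\cdot)$. Let the positive integer $N$ be independent of the seeds, and either constant or an affine function of a geometric variable. Then*
$$\Gamma(e)\ge\frac{p_-}{1+EN}\int_{\mathcal X}E_x\big(\Delta_N-c_2|u(x)|^2\big)^+dx .\tag{7}$$

PROOF. We construct an anticipating control in cycles. A cycle begins with one step of $a^*$. The controller then draws a fresh copy of $N$, inspects the next $N$ seeds, and follows whichever of the two paths scores more.

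Earlier choices use only the seeds of earlier cycles. So the first step has mean score zero, and leads to a state whose conditional density is at least $p_-$. The unperturbed path also has mean score zero. By (2), the conditional mean score of the cycle is at least $p_-$ times the integral in (7).

The expected number of cycles begun before $T$ is at least $T/(1+EN)$. The part of the last cycle that lies beyond $T$ has bounded mean length, and the score per step is bounded. Dividing by $T$ gives (7). ∎

**Proposition 2** *Consider any Markov realisation, continuous or not. Suppose there are $\alpha,\rho>0$, $\lambda>1$ and $n$ such that*
$$E|\Phi_n(x)-\Phi_n(y)|^\alpha\ge\lambda|x-y|^\alpha\quad\text{whenever }|x-y|\le\rho.\tag{8}$$
*Suppose also that for all small $s$ there is a measurable $u(\cdot)$ with $|u|\le s$ and*
$$E|\xi(x,a^*(x)+u(x),\varepsilon_1)-\Phi_1(x)|^\alpha\ge cs^\alpha\quad\text{for all }x.\tag{9}$$
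*Then $G(\delta)\ge c\,\delta^{1+\alpha/2}$ for small δ.*

PROOF. Choose $s$ by $c_2s^2=\delta/4$. Let $D_k$ be the distance between the two paths at time $1+kn$, and let τ be the first $k$ with $D_k>\rho$. By (8), the process $\lambda^{-k}D_k^\alpha$, stopped at τ, is a bounded submartingale. It tends to zero on $\{\tau=\infty\}$. Hence (9) gives $E\lambda^{-\tau}\ge cs^\alpha$.

Take $N=1+nJ$, where $J$ is independent of the seeds and $P(J\ge k)=\lambda^{-k}$. Then $P(\tau\le J)=E\lambda^{-\tau}$. So with probability at least $cs^\alpha$, the paths are more than ρ apart at some time up to $N$.

Choose finitely many smooth functions $e_i:\mathcal X\to[0,1]$ such that the sets $\{e_i=1\}$ cover $\mathcal X$. Take each support to have diameter at most ρ and volume at most $1/(4p_+)$. Then $0\le Pe_i\le1/4$. Let $\Delta^i$ be the martingale belonging to $e_i$.

When the paths are more than ρ apart, some $e_i$ equals 1 on one path and 0 on the other. The increment of $\Delta^i$ at that time has modulus at least $3/4$. This forces $\max_{t\le N}|\Delta^i_t|\ge3/8$. Doob's inequality, applied to the submartingales $(|\Delta^i|-\frac14)^+$, now gives
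$$\sum_iE_x\big(|\Delta^i_N|-\tfrac14\big)^+\ge cs^\alpha\quad\text{for every }x.$$
Apply Lemma 1 to each of the errors $\pm\delta e_i$, and add:
$$\sum_i\{\Gamma(\delta e_i)+\Gamma(-\delta e_i)\}\ge c\,\delta s^\alpha\ge c\,\delta^{1+\alpha/2}.$$
The finite family $(e_i)$ does not depend on δ, so the result follows. ∎

PROOF OF THEOREM 1. *Upper bound.* For $\kappa=0$, use $G(\delta)\le2\delta$. Otherwise fix $\alpha\in(0,\kappa)$ with $\alpha\le2$. We check the hypothesis of Proposition 1.

By (H1) and the bound on second derivatives, there are $n_0$ and $\rho>0$ such that
$$E\sup_{|y-x|\le\rho}\|D\Phi_{n_0}(y)\|^\alpha\le\tfrac12\quad\text{for all }x.$$
Follow the orbit of $x$ in blocks of length $n_0$. Let $\Pi_j$ be the product of the first $j$ such local suprema of $\|D\Phi_{n_0}\|$. Then $2^j\Pi_j^\alpha$ is a supermartingale. By induction,
$$|y-x|\max_{j\le k}\Pi_j\le\rho\quad\Longrightarrow\quad|\Phi_{kn_0}(y)-\Phi_{kn_0}(x)|\le|y-x|\,\Pi_k.\tag{10}$$

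With probability at least $1/2$, we have $2^j\Pi_j^\alpha\le2$ for all $j$. On that event, (10) shows that the ball of radius $2^{-1/\alpha}\rho$ about $x$ is shrunk to a point. Together with (H3), this shows that the event $\{\operatorname{diam}\Phi_n(\mathcal X)\to0\}$ has positive probability. If the event occurs for the seeds from some time onwards, then it occurs for the whole sequence. By ergodicity of the seeds, it has probability one.

If the condition in (10) fails, then $|y-x|^{-1}<\Pi_j/\rho$ for some $j\le k$. The final distance is at most the diameter of the image of $\mathcal X$ under the last $k-j$ blocks, and this diameter is independent of $\Pi_j$. Consequently
$$EL_{kn_0}(x)^\alpha\le2^{-k}+\rho^{-\alpha}\sum_{j=0}^k2^{-j}E\big[\operatorname{diam}\Phi_{(k-j)n_0}(\mathcal X)\big]^\alpha .$$
The right side tends to zero, uniformly in $x$. So Proposition 1 applies.

*Lower bound when $\kappa<2$.* Fix $\alpha>\kappa$, and choose $n$ with $E|D\Phi_n(x)v|^\alpha\ge3$ for all $x$ and all unit $v$. Taylor's formula gives (8) with $\lambda=2$ and a small ρ. By (H2) and compactness, $\max_iE|\partial_{a_i}\xi(x,a^*(x),\varepsilon)|^\alpha$ is bounded away from zero. Perturbing a maximising coordinate by $s$ gives (9). So Proposition 2 applies, and we let $\alpha\downarrow\kappa$.

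*Lower bound when $\kappa\ge2$.* Fix $x$. By (H2), there are indices $i,l$ and a small ball $B$ such that, at $a=a^*(x)$, the event $\{\xi\in B,\ \partial_{a_i}\xi_l\ne0\}$ has positive probability. Choose a smooth $e$ which equals the $l$-th coordinate on $B$ and vanishes outside a slightly larger ball.

The variable $\partial_{a_i}e(\xi)$ is then zero with positive probability and non-zero with positive probability. Hence the mean-zero variable $Z=\partial_{a_i}\{Pe-e(\xi)\}$ has $EZ^+>0$. By continuity, $EZ^+\ge c$ for all starting points near $x$.

Apply Lemma 1 to the error $\delta e$, with $N=1$ and a perturbation $s\delta$ of the $i$-th coordinate. Here $\Delta_1=s\delta^2Z+O(s^2\delta^3)$. Therefore $\Gamma(\delta e)\ge(cs-Cs^2)\delta^2$. A small fixed $s$ completes the proof. ∎

## 3 Other Markov realisations.

### 3.1 Invertible maps.

Hypothesis (H3) cannot be omitted. Write $\phi_t(x)=\xi(x,a^*(x),\varepsilon_t)$. When these maps are invertible, the controller can follow an orbit determined by the future seeds, and pay no regret along it.

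**Proposition 3** *Suppose that the $\phi_t$ are homeomorphisms of $\mathcal X$, and that $a\mapsto\xi(x,a,\varepsilon)$ maps $A$ onto $\mathcal X$ for all $x$ and ε. Suppose that the chain generated by the inverse maps has a stationary law ν which is not stationary for the optimally controlled chain. Then $c\delta\le G(\delta)\le2\delta$.*

PROOF. Choose a smooth $e$ with
$$I=\int\{Pe(x,a^*(x))-e(x)\}\,\nu(dx)>0.$$
Draw $X_T$ from ν, independently of the seeds, and put $X_t=\phi_{t+1}^{-1}(X_{t+1})$ for $1\le t<T$. Each of these states has law ν. The controller can choose $a_0$ to reach $X_1$, and then use $a^*$. By (3), $EY_T(V+\delta e)\ge T\gamma+(T-1)\delta I-C$. ∎

For example, on the circle take $\xi=g(x)+a+W$, with $W$ uniform, $A=[-1,1]$ and $f=-a^2$. Let $g$ be a smooth increasing diffeomorphism other than a rotation. Then $\Lambda(\alpha)=\log\int(g')^\alpha$, so $\kappa=1$. But ν has density $g'$, and the order is 1.

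### 3.2 The best order that can be guaranteed.

It is natural to look for a better function ξ. Let $W_1$ denote Wasserstein distance, and let $Q_x$ be the law with density $p(x,\cdot\,;a^*(x))$.

**Theorem 2** (a) *Every problem satisfying (A1) and (A2) has a Markov realisation, depending only on $p$, with $\Gamma(e)\le C\|e\|_\infty^{3/2}$ whenever $\|e\|_\infty\le1$.*

(b) *Suppose in addition that $\partial_ap(x,\cdot\,;a^*(x))\not\equiv0$ for every $x$, and that for some $\lambda>1$ and $\rho>0$,*
$$W_1(Q_x,Q_y)\ge\lambda|x-y|\quad\text{whenever }|x-y|\le\rho .\tag{11}$$
*Then every Markov realisation has $G(\delta)\ge c\,\delta^{3/2}$ for small δ, with $c$ independent of the realisation.*

REMARK. Part (b) applies to the noisy doubling map
$$X_{t+1}=2X_t+a_t+W_{t+1}\pmod 1,\tag{12}$$
with $A=[-1,1]$ and $f=V-PV-a^2$ for any smooth $V$. It suffices that $W$ has a smooth positive symmetric density with $E\cos2\pi W>1/2$. To verify (11), integrate the 1-Lipschitz function $z\mapsto(2\pi)^{-1}\sin2\pi(z-2x)$. If (12) is simulated as written, then $\Lambda(\alpha)=\alpha\log2$, and Theorem 1 gives order 1. The best Markov realisation of the same problem has order $3/2$.

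PROOF. (a) A seed is an independent sequence of pairs $(Z_i,U_i)$, each uniform on $\mathcal X\times[0,p_+]$. Let $\xi(x,a,\varepsilon)$ be the first $Z_i$ with $U_i\le p(x,Z_i;a)$. Let $J$ be the first index with $U_J\le p_-$. Only the first $J$ pairs are ever used. If $J=1$, all paths merge.

Let $L>0$ be a Lipschitz constant for $p$ in $a$. Using the seed $\varepsilon_{t+1}$, define
$$s_t=L^{-1}\min_{i\le J}\big|U_i-p(X_t^*,Z_i;a^*(X^*_t))\big|.$$
If $X_t=X_t^*$, the paths can separate at this step only if $|a_t-a^*(X_t)|\ge s_t$. Moreover
$$P(s_t\le s)\le Cs\sum_iP(J\ge i)\le Cs .$$
Let $N_t$ be the number of further steps up to the next seed with $J=1$. It is geometric and independent of $s_t$.

Put $\delta=\|e\|_\infty$, and compare the scores of $X$ and $X^*$. A step at both ends of which the paths agree contributes at most $C\delta|u|-c_1|u|^2\le C\delta^2$, where $u$ is the change of action. A period of separation begun at step $t$ contributes at most $4\delta(N_t+1)-c_1s_t^2$. The expected excess per step is therefore at most
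$$C\delta^2+E\big(4\delta(N_t+1)-c_1s_t^2\big)^+\le C\delta^2+C\delta^{3/2}E(N_t+1)^{3/2}.$$

(b) Any realisation couples $Q_x$ with $Q_y$, so (11) gives (8) with $\alpha=n=1$. For (9), choose $i$ to maximise $\int\psi^2$, where $\psi=\partial_{a_i}p(x,\cdot\,;a^*(x))$. By compactness this integral is bounded away from zero, and the Lipschitz constant of ψ is bounded. Increasing $a_i$ by $s$ changes the mean of ψ by $s\int\psi^2+O(s^2)$. So the transition law moves by at least $cs$ in $W_1$. Now apply Proposition 2. ∎

## 4 Towards a stable pathwise problem.

To get past order $3/2$, we must give up Markov realisations. Duality allows this, since it requires only that each adapted policy sees the right law.

We shall draw a complete path under a reference policy $b$. When the controller departs from $b$, we deform the unused part of the path so as to restore its conditional law. The main point is that the deformation can be made to die out exponentially along the path, even for a system such as (12).

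**Theorem 3** *Assume (A1) and (A2). There are constants $\delta_0,\epsilon,C>0$ and $\beta\in(0,1)$, independent of $T$, with the following property. Let $b:\mathcal X\to A$ satisfy $\|b-a^*\|_{C^2}\le\delta\le\delta_0$. There is a realisation, constructed from $p$ and $b$, whose only random input is one path $\bar X$ of the policy $b$. With $u_t=a_t-b(X_t)$, it satisfies the following for every such path.*

(a) *For every action sequence,*
$$|X_t-\bar X_t|\le C\sum_{s<t}\beta^{t-s}|u_s|.$$

(b) *Let $\|h-V\|_{C^2}\le\delta$, and let $J(\mathbf u)$ denote the sum in (3). Then*
$$0\le Y_T(h)-J(\mathbf 0)\le C\delta^2T.$$
*In particular, $\Gamma(h-V)\le C\delta^2$.*

(c) *For such $h$, the function $J$ has exactly one global maximiser. It lies in the convex set $\{\mathbf u:\max_t|u_t|\le\epsilon\}$, on which*
$$-C\,I\preceq\nabla^2J\preceq-c_1I.$$

REMARKS. (i) By (5), we may take $b$ to be the greedy policy for $h$, after multiplying δ by a constant. So the construction needs no knowledge of $V$. Taking $b=a^*$ gives a single realisation with $G(\delta)\le C\delta^2$. For (12), Theorem 2 shows that no Markov realisation has this property.

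(ii) By (c), projected gradient ascent finds the *global* pathwise optimum at a geometric rate independent of $T$. This matters because a local maximum in (3) does not give a valid upper bound. We have not assumed that the reward is concave or that the dynamics are linear.

The deformation comes from the next lemma. On the cube, vector fields are required to be tangent to every face.

**Lemma 2** *Let $q$ be a positive $C^2$ transition density on $\mathcal X$, and put $\mu(y)=\prod_{i=2}^nq(y_{i-1},y_i)$ on $\mathcal X^n$. There is a linear map taking each $\nu\in C^2(\mathcal X)$ with $\int\nu=0$ to a $C^2$ vector field $v[\nu]=(v^1,\dots,v^n)$ such that*
$$\operatorname{div}(\mu\,v[\nu])=\nu(y_1)\,\mu .\tag{13}$$
*The component $v^i$, and each of its partial derivatives of order at most two, is bounded by $C\theta^i\|\nu\|_{C^2}$. The constants $C$ and $\theta<1$ depend only on $d$, $\min q$ and $\|q\|_{C^2}$.*

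PROOF. The function μ is the density of the $q$-chain with $y_1$ uniform. Fix an integer $m$ with
$$(1-\min q/\max q)^m\le\tfrac14.$$
Mark the sites $t_j=jm+1$, $j\ge0$, that lie in $[1,n]$. Let $B_j$ be the block of sites $i\in[1,n]$ with $|i-t_j|<m$.

Given the coordinates outside $B_j$, the density $\mu_j$ of the block depends only on the neighbouring marked coordinates $y_{t_{j\pm1}}$, where these exist. Let $\pi_j$ be its marginal at $t_j$. Both $\mu_j$ and $\pi_j$ are bounded below and bounded in $C^2$, uniformly in $j$ and $n$.

Changing one neighbouring marked coordinate changes $\pi_j$ by at most $1/4$ in total variation. To see this, read the conditioned chain inwards from that neighbour. Each transition is obtained by multiplying $q$, or its transpose, by a positive function of the new state, and normalising. It therefore dominates $\min q/\max q$ times a probability law that does not depend on the old state. There are $m$ such transitions before $t_j$ is reached.

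*One block.* Suppose that $g$ has conditional mean zero on $B_j$. List the scalar coordinates of the block as $s_1,\dots,s_D$, where $D\le2md$. Let $\varphi_l$ be $g\mu_j$ integrated over $s_{l+1},\dots,s_D$, so that $\varphi_0=0$ and $\varphi_D=g\mu_j$. Put
$$w_l=\int_0^{s_l}(\varphi_l-\varphi_{l-1})\,ds_l .$$
Then $w_l$ vanishes at $s_l=0$ and $s_l=1$, and $\sum_l\partial_lw_l=g\mu_j$. The field $v=w/\mu_j$ is periodic on the torus and tangent to the faces of the cube. It moves only the coordinates in $B_j$. Since $\mu/\mu_j$ does not involve those coordinates, $\operatorname{div}(\mu v)=g\mu$.

Write $\|\cdot\|_{(2)}$ for the largest supremum norm among partial derivatives of order zero, one or two. The formula above gives $\|v\|_{(2)}\le C\|g\|_{(2)}$.

*Alternating blocks.* Put $g_0=\nu(y_1)$. Inductively, suppose that $g_k$ has μ-mean zero and depends only on the $y_{t_j}$ with $j\le k$ and $j\equiv k\pmod2$. The corresponding blocks are disjoint and conditionally independent. Integrate them out, one after another, and call the result $g_{k+1}$. This amounts to integrating $g_k$ against the product of the relevant $\pi_j$. The function $g_{k+1}$ has the same properties, with $k+1$ in place of $k$.

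Let $o_j(g)$ be the largest oscillation of $g$ when only $y_{t_j}$ varies, taken as zero for absent sites. The total variation bound gives
$$o_j(g_{k+1})\le\tfrac14\{o_{j-1}(g_k)+o_{j+1}(g_k)\}.$$
So $\sum_jo_j(g_k)$ is at least halved at each stage. Since $g_k$ has mean zero, $\|g_k\|_\infty\le2^{1-k}\|\nu\|_\infty$.

Derivatives of $g_{k+1}$ fall only on the factors $\pi_j$. Each variable occurs in at most two of these factors, and they are bounded below. Hence $\|g_{k+1}\|_{(2)}\le C\|g_k\|_\infty$. For the same reason, integrating out only some of the blocks gives a function of norm at most $C\|g_k\|_{(2)}$.

Thus $g_k-g_{k+1}$ is a telescoping sum with one term for each block used at stage $k$. Each term has conditional mean zero on its block, and has norm at most $C2^{-k}\|\nu\|_{C^2}$. Apply the one-block construction to every term of every stage, and add the resulting fields.

Site $i$ receives at most one contribution from each stage, and receives none unless $(k+1)m\ge i$. The series therefore converges in $C^2$, with the stated bounds for $\theta=2^{-1/m}$. Equation (13) follows because $g_k\to0$. ∎

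PROOF OF THEOREM 3. *Construction.* Put $q(x,y)=p(x,y;b(x))$. At time $t$ we hold a vector $z=(z_0,\dots,z_n)$, where $n=T-t$. Its first entry is $z_0=X_t$, and the other entries are a provisional future. Initially $z=\bar X$.

If the action is $b(z_0)+u$, define
$$\nu(y)=q(z_0,y)-p(z_0,y;b(z_0)+u),\qquad\rho_s(y)=q(z_0,y)-s\,\nu(y).$$
For $0\le s\le1$ we have $\rho_s\ge p_-$. Keep $z_0$ fixed, and move $(z_1,\dots,z_n)$ from $s=0$ to $s=1$ with velocity
$$v[\nu](z_1,\dots,z_n)\,/\,\rho_s(z_1).\tag{14}$$
Then delete $z_0$ and renumber the entries. Call the result $F(z,u)$. In particular, $F(z,0)$ is just the shift $Sz$.

By (13), the densities $\rho_s(z_1)\mu$ solve the continuity equation for (14). So the flow carries the density $q(z_0,z_1)\mu$ to the density $p(z_0,z_1;a_t)\mu$.

Now fix an adapted policy. Suppose that, given $X_0,\dots,X_t$, the provisional future is a $q$-chain from $X_t$, as it is at $t=0$. After the flow, $X_{t+1}=z_1$ has conditional density $p(X_t,\cdot\,;a_t)$. Given $X_{t+1}$ as well, the remaining entries form a $q$-chain from it. By induction, we have defined a realisation.

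*Proof of (a).* Choose $\beta\in(\theta,1)$, and use the distance
$$\|z-z'\|=\sum_{i\ge0}\beta^{-i}|z_i-z'_i|,$$
with the corresponding norm on tangent vectors. The shift contracts this distance by the factor β. Since $\|\nu\|_{C^2}\le C|u|$, Lemma 2 bounds the norm of (14) by $C|u|$. Hence, for every admissible $u$,
$$\|F(z,u)-Sz\|\le C|u|.\tag{15}$$
Iterating (15) gives (a).

*Proof of (b).* Let $R(x,u)$ be the summand of (3) at state $x$ and action $b(x)+u$. Recall that it equals $\gamma-r+Pe-e$, where $e=h-V$. By (2) and $|b-a^*|\le\delta$, every admissible $u$ satisfies
$$R(x,u)-R(x,0)\le-\tfrac14c_1|u|^2+C\delta^2.\tag{16}$$
For small ϵ and $\delta_0$, all $u$ with $|u|\le\epsilon$ are admissible at every state. On that set,
$$R(x,u)=\gamma-r_0(x,u)+\eta(x,u),\qquad r_0(x,u)=r(x,a^*(x)+u),\qquad\|\eta\|_{C^2}\le C\delta .\tag{17}$$
Since $r_0(x,0)=0$, the function $R(\cdot,0)$ is $C\delta$-Lipschitz. Combining this with (a) and (16) gives
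$$J(\mathbf u)-J(\mathbf 0)\le\sum_{t<T}\big\{-\tfrac14c_1|u_t|^2+C\delta|u_t|+C\delta^2\big\}\le C\delta^2T .$$
Along $\bar X$, the terms $m_t$ have mean zero and the regret is non-negative. So $EJ(\mathbf 0)\le T\gamma+2\delta$, and the bound on Γ follows.

*Proof of (c).* Restrict to $|u|\le\epsilon$. The field $v[\nu]$ is linear in ν, so its derivatives in $(z_0,u)$ are obtained by differentiating ν. By Lemma 2, every partial derivative of order at most two of the $i$-th component of (14) is at most $C\theta^i$. The first derivatives in $z$ are at most $C|u|\theta^i$, because ν and $\partial_{z_0}\nu$ are $O(|u|)$ in $C^2$.

Our norm dominates the $\ell^1$ norm, and $\sum_i(\theta/\beta)^i<\infty$. Gronwall's inequality therefore bounds the first two derivatives of $F$, uniformly in $n$. For small ϵ it also gives
$$\|D_zF\|\le\beta\exp(C\epsilon)\le\beta'\equiv(1+\beta)/2.\tag{18}$$

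Both $r_0$ and $\partial_ur_0$ vanish identically at $u=0$. Hence
$$|\partial_xr_0|+|\partial_x^2r_0|\le C\epsilon^2,\qquad|\partial_x\partial_ur_0|\le C\epsilon,\qquad\partial_u^2r_0\succeq(2c_1-C\epsilon)I.\tag{19}$$

A global maximiser exists by compactness. Suppose that it has $|u_t|>\epsilon$ for some $t$, and take the last such $t$. Replace $u_t$ by zero, keeping the later $u_s$ unchanged. By (16), the summand at time $t$ rises by at least $\frac14c_1|u_t|^2-C\delta^2$.

By (15), the next vector $z$ moves by at most $C|u_t|$. All later steps contract this change, by (18). So (17) and (19) show that the later summands lose at most $C(\epsilon^2+\delta)|u_t|$ in total. Choose ϵ small, and then $\delta_0$ small relative to ϵ. The gain now exceeds the loss, which is a contradiction. Every global maximiser therefore lies in the stated set.

On that set, differentiate in a direction $\mathbf w=(w_t)$. Let $\dot z^{(t)}$ and $\ddot z^{(t)}$ be the first and second derivatives of the vector held at time $t$. They vanish at $t=0$, and (18) gives
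$$\|\dot z^{(t+1)}\|\le\beta'\|\dot z^{(t)}\|+C|w_t|,\qquad\|\ddot z^{(t+1)}\|\le\beta'\|\ddot z^{(t)}\|+C\big(\|\dot z^{(t)}\|+|w_t|\big)^2.$$
Summing these recursions yields
$$\sum_t\big\{\|\dot z^{(t)}\|^2+\|\ddot z^{(t)}\|\big\}\le C\sum_t|w_t|^2 .$$
The chain rule, with (17) and (19), now gives
$$-C\sum_t|w_t|^2\ \le\ \nabla^2J[\mathbf w,\mathbf w]\ \le\ -\{2c_1-C(\epsilon+\delta)\}\sum_t|w_t|^2 .$$
With ϵ and $\delta_0$ chosen small enough, this is the required Hessian bound. Strict concavity then gives uniqueness. ∎

## 5 Conclusions.

For the smooth ergodic problems considered here, the quality of a pathwise bound depends on the simulator as well as on the martingale. Under the hypotheses of Theorem 1, one number attached to the optimally controlled flow determines the order. When that number is zero, the order is no better than that of the Bellman residual bound. A Markov realisation can always secure order $3/2$, and in general no more. Deforming a path drawn in advance recovers the second-order accuracy of the greedy policy. Near the true value function, it also reduces the deterministic problem to a concave one. The single example (12) displays all three behaviours.

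These results concern the dependence on the approximation error and on the horizon. The constants may grow quickly with the dimension. The map in Theorem 3 involves integrals over blocks of states, and we have not shown that it can be evaluated cheaply. Its efficient implementation remains open, as do extensions to degenerate noise, unbounded state spaces and continuous time.
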